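# Partially Optimal Routing Can Be Arbitrarily Inefficient When Providers Optimize for Recently Measured Traffic

Claude

*Autonomous unpublished manuscript*

***Abstract*— In partially optimal routing, users route selfishly across administrative domains while each provider minimizes latency inside its own domain. Acemoglu, Johari, and Ozdaglar proved that with affine latencies, and one entry and one exit per domain, an equilibrium costs at most 4/3 times the social optimum. We show that no such guarantee holds for a natural process by which the equilibrium might be reached. In each round, every provider installs the splitting ratios that are optimal for its average load over the last $W$ rounds, and users then form an exact Wardrop equilibrium. For every $W$ we construct a single-source, single-destination graph on which suitable affine latencies make the cost exceed any prescribed multiple of the optimum, in every round and from an open set of initial histories. With several sources, the cost can return periodically to near-optimal values while its time average is an arbitrarily large multiple of the optimum. In contrast, if all providers use exponential smoothing with a common weight below 0.7968 on the latest measurement, the cost converges to the equilibrium cost in every affine instance, from every initial state. This constant cannot be replaced by 1.**

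***Index Terms*— Traffic engineering, selfish routing, partially optimal routing, oscillation, price of anarchy.**

## I. Introduction

The route of a packet in a large communication network is chosen by two kinds of agents. End-users and overlay networks select the domains that their traffic crosses, and they react quickly to delay. Providers decide how traffic is split inside each domain, and they revise these decisions periodically on the basis of measured load.

Acemoglu, Johari, and Ozdaglar [1] introduced *partially optimal routing* (POR) to describe the states in which these decisions are consistent. Their most favorable case has affine latencies and subnetworks with unique entry and exit points. In that case a POR equilibrium minimizes a convex potential, and its cost is at most 4/3 times the optimum. Their example of unbounded inefficiency uses a subnetwork with several exits.

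We ask whether the guarantee survives in this favorable case when providers optimize for the traffic they have measured. Time proceeds in rounds. All providers first install splitting ratios that are optimal for estimates of their loads. Users then reach a Wardrop equilibrium for those ratios. The rest points of this process are exactly the POR equilibria.

Our main results concern estimates that average the last $W$ rounds, for any fixed $W\ge1$. We first construct networks with several sources in which the cost starts close to optimal and repeatedly climbs to an arbitrarily large multiple of the optimum. We then construct, for each $W$, one graph with a single source-destination pair on which the loss can be made arbitrarily large in *every* round. Both results hold for open sets of initial histories, and every nontrivial subnetwork consists of one linear link and one constant link in parallel.

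The choice of estimator is decisive. Under exponential smoothing with a common weight $\alpha<0.7968$ on the latest measurement, the cost converges to the POR cost for every topology and every initial state. Thus a filter that puts three quarters of its weight on the last round restores the bound of 4/3, while no window length gives any finite bound.

Oscillation and increased cost in the interaction of overlay routing with traffic engineering were reported by Qiu et al. [3] and Zhang et al. [4]. There the provider routes a whole traffic matrix, a setting outside the 4/3 theorem of [1]. Convergence is known when the objectives of the two sides are aligned [5]. In road networks, alternating between signal optimization and traffic assignment can increase delay [6]. Gaps between equilibrium and long-run performance are also known when the *users* follow best-response or learning dynamics [7], [8], whereas our users are always in exact equilibrium. We know of no earlier example of nonconvergence, or of unbounded long-run loss, within the affine single-entry, single-exit model.

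Section II describes the model. Section III examines a two-link subnetwork and proves convergence in series-parallel networks when $W=1$. Sections IV and V contain the two lower bounds. Section VI treats exponential smoothing, and Section VII concludes.

## II. Preliminaries: Equilibrium and Adjustment

We consider a directed network with fixed demands between source-destination pairs. All paths are available. Every physical link $j$ has latency $a_jz+b_j$ at load $z$, where $a_j,b_j\ge0$. Every subnetwork has one entry and one exit, and we replace it by a single link $e$ of a *reduced network*. An ordinary link counts as a subnetwork with one link. We write $C^{SO}$ for the least total latency of a feasible flow.

### A. Partially Optimal Routing

A *split* of subnetwork $e$ is a probability distribution on its entry-exit paths. If a split sends the fraction $\theta_j$ of the traffic over link $j$, then the average latency at load $z$ is

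$$\Big(\sum_j a_j\theta_j^2\Big)z+\sum_j b_j\theta_j. \tag{1}$$

The *effective latency* $l_e(z)$ is the minimum of (1) over all splits.

A feasible flow $\mathbf x$ is a *Wardrop equilibrium* if it uses only shortest paths. Equivalently, the link latencies $\pi_e$ at $\mathbf x$ satisfy

$$\sum_e \pi_e(x_e-y_e)\le0\quad\text{for every feasible }\mathbf y. \tag{2}$$

For continuous nondecreasing latencies, equilibria exist and all have the same cost [9]. A *POR equilibrium* is a Wardrop equilibrium of the reduced network with latencies $l_e$. Its cost is denoted by $C^{POR}$.

**Proposition 1 ([1, Theorem 1], extending [2])** Under the assumptions above, $C^{POR}\le\frac43C^{SO}$.

We will use the following properties of optimal splits.

**Lemma 1** For $q>0$, all splits that are optimal at load $q$ give the same function (1), namely

$$g_e(q,z)=l_e(q)+l_e'(q)(z-q).$$

The derivative $l'_e$ is bounded, continuous, and nonincreasing, and $q^2l_e'(q)$ is nondecreasing.

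*Proof:* At $z=q$, expression (1) is convex in the split and strictly convex in those $\theta_j$ with $a_j>0$. These coordinates therefore agree in all minimizers, which determines the slope and then the intercept. By uniqueness and compactness, the slope is continuous in $q$.

As observed in [1, Lemma 3], $l_e$ is a minimum of affine functions and hence concave. The slope is a continuous selection of supergradients of $l_e$, so it equals $l_e'$. Finally, $L(z)=zl_e(z)$ is the optimal value of a convex flow problem with demand $z$, and is convex. Hence $qL'(q)-L(q)=q^2l_e'(q)$ is nondecreasing. ■

At $q=0$ the provider uses a limit of optimal splits as $q\downarrow0$, which extends $g_e$ continuously. Note that $g_e(q,z)\ge l_e(z)$, with equality at $q=z$.

### B. Measurement-Based Traffic Engineering

In round $r=0,1,\ldots$, provider $e$ holds an estimate $q_e^r\ge0$ and installs a split that is optimal for it. The flow $\mathbf x^r$ is any Wardrop equilibrium for the latencies $g_e(q^r_e,\cdot)$. The cost of the round is

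$$C^r=\sum_e x_e^r\,g_e(q_e^r,x_e^r).$$

Our results hold for every choice of these equilibria. We study two estimators. The *moving average* with window $W$ is

$$\mathbf q^r=\frac1W\big(\mathbf x^{r-1}+\cdots+\mathbf x^{r-W}\big), \tag{3}$$

where the *initial history* $\mathbf x^{-1},\ldots,\mathbf x^{-W}$ consists of nonnegative load vectors. *Exponential smoothing* with weight $\alpha\in(0,1]$ is

$$\mathbf q^{r+1}=(1-\alpha)\mathbf q^r+\alpha\mathbf x^r. \tag{4}$$

For $W=1$ or $\alpha=1$, providers and users alternate best responses. By Lemma 1, this is Newton's method for minimizing the potential

$$\Psi(\mathbf x)=\sum_e\int_0^{x_e}l_e(z)\,dz$$

over feasible flows. Newton-type methods can cycle in other settings (e.g., [10]). The question here is whether optimally routed affine subnetworks can make them do so, and at what cost.

## III. Adjustment and Global Performance

The following subnetwork is the only nontrivial one in our constructions.

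**Example 1** Let $\Pi(\varepsilon,\varphi)$ consist of two parallel links with latencies $\varepsilon z/\varphi$ and $2\varepsilon$. We call $\varphi$ its *threshold*. The optimal routing fills the first link up to load $\varphi$ and sends the excess over the second. With $\hat q=\max\{q,\varphi\}$, the fraction sent over the first link is therefore $\varphi/\hat q$, and

$$g(q,z)=\frac{\varepsilon\varphi}{\hat q^{\,2}}\,z+2\varepsilon\Big(1-\frac{\varphi}{\hat q}\Big). \tag{5}$$

The effective latency never exceeds $2\varepsilon$. However, a provider that has recently seen no traffic uses only the first link. If $\varphi\ll\varepsilon$, the subnetwork is then almost impassable, and it recovers only after attracting traffic for several rounds.

Such delays cause no lasting harm under alternating best responses in series-parallel networks, which are free of Braess' paradox [11].

**Proposition 2** Suppose there is one source-destination pair, the reduced network is series-parallel between its two nodes, and all $a_j>0$. If $W=1$, then $C^r$ is nonincreasing and converges to $C^{POR}$.

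*Proof:* Fix continuous, strictly increasing latencies, and let $\lambda(X)$ be the equilibrium latency at demand $X$. For a flow $\mathbf x$ of value $X>0$, let $\mu(\mathbf x)$ be the largest latency of a source-destination path whose links all carry flow. We claim that $\lambda$ is strictly increasing and that $\mu(\mathbf x)\ge\lambda(X)$, with equality only at the equilibrium.

We argue by induction on the network. In a series composition, both $\lambda$ and $\mu$ add. In a parallel composition, a larger demand increases the equilibrium flow in some component, so $\lambda$ increases. If $\mathbf x$ gives some component more than its equilibrium share, then $\mu(\mathbf x)>\lambda(X)$. Otherwise the shares agree, and we apply the hypothesis to each used component. This proves the claim.

Let $\lambda^r$ be the equilibrium latency in round $r$. Under the splits of round $r+1$, the flow $\mathbf x^r$ has link latencies $l_e(x_e^r)\le g_e(q^r_e,x^r_e)$. Hence $\lambda^{r+1}\le\mu(\mathbf x^r)\le\lambda^r$.

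Let $\lambda^\infty=\lim\lambda^r$, and let $(\mathbf x,\mathbf x')$ be a limit point of $(\mathbf x^r,\mathbf x^{r+1})$. For the latencies $g_e(x_e,\cdot)$, the flow $\mathbf x'$ is an equilibrium with latency $\lambda^\infty$, while $\mu(\mathbf x)\le\lambda^\infty$. By the claim, $\mathbf x=\mathbf x'$. Thus $\mathbf x$ is a POR equilibrium with latency $\lambda^\infty$. ■

## IV. Inefficiency of Moving Averages

In general networks, the cost can rise far above the optimum even from a nearly optimal start.

**Theorem 1** For every integer $W\ge1$ and every $M>1$, there are an affine instance with several sources and a common destination, and a nonempty open set of initial histories, from which every trajectory of (3) satisfies the following.

(a) $C^r\le(1+1/M)\,C^{SO}$ for $r=0$ and for infinitely many other $r$.

(b) $\displaystyle\liminf_{n\to\infty}\frac1n\sum_{r<n}C^r\ge M\,C^{SO}$.

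*Proof:* We first outline the construction. One subnetwork, the *pump*, is filled slowly and emptied abruptly. Because its provider lags behind the load, users on average leave the pump at a higher latency than that at which they joined it. They can therefore be led through routes with increasing constant latencies, although each move is an improvement when it is made. Other subnetworks, the *gates*, use the effect in Example 1 to keep abandoned routes closed until they are needed again.

The proof uses three lemmas. The first two construct a periodic schedule, and the third shows that the dynamics follow it.

*The schedule.* Let $K\ge e^{2W+2}$ be a multiple of 3. Put $T_0=K(K-1)$ and $T=NT_0$, where the positive integer $N$ is chosen later. *Epoch* $\tau$ consists of rounds $\tau W,\ldots,\tau W+W-1$, and epochs are indexed modulo $T$. The nominal load of the pump in epoch $\tau$ is

$$n(\tau)=2+\big(\tau\bmod (K-1)\big).$$

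A *cycle* is a block of $K-1$ epochs with nominal loads $2,3,\ldots,K$.

The pump is $\Pi(\frac12,\frac12)$, so for $q\ge\frac12$ its latency is

$$g(q,z)=1-\frac1{2q}+\frac z{4q^2}.$$

Let $p_r$ be its latency in round $r$ when all its loads are nominal. In an epoch with load $n+1\ge3$, the estimate lies in $[n,n+1]$, where $g(\cdot,n+1)$ is decreasing. Hence

$$1-\frac1{4(n+1)}\le p_r\le1-\frac{n-1}{4n^2}. \tag{6}$$

In an epoch with load 2, the window contains a round with load $K$. The estimate is at least $\max\{2,K/W\}$, so

$$1-\frac W{2K}\le p_r\le1. \tag{7}$$

There are $K+6$ sources. We set $\chi_i(\tau)=1$ if source $i$ is scheduled to use the pump in epoch $\tau$, and $\chi_i(\tau)=0$ otherwise.

- There are $K$ *main sources*. In cycle $j$, main source $i$ has rank $1+((i+j)\bmod K)$, and $\chi_i(\tau)=1$ exactly when its rank is at most $n(\tau)$.
- There are six *clocks*, which will have very small demands. Three have $\chi_i=0$ except in one epoch with load 4. The other three have $\chi_i=1$ except in one epoch with load 2. Within each group, the exceptional epochs are $T/3$ apart.

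Define

$$\gamma_i(\tau)=\min_{r\text{ in epoch }\tau}\big(\chi_i(\tau-1)-\chi_i(\tau)\big)p_r .$$

**Lemma 2** For each main source, $\gamma_i$ has period $T_0$, and its sum over $T_0$ consecutive epochs is a number $G>0$ independent of $i$ and $N$. For each clock, $\sum_{\tau=0}^{T-1}\gamma_i(\tau)>0$.

*Proof of Lemma:* Over $K$ cycles, a main source takes each rank once. With rank 1 or 2, it stays on the pump. With rank $n+1\ge3$, it leaves in the first epoch of the cycle and returns in the epoch with load $n+1$. By (6) and (7),

$$G\ge\sum_{n=2}^{K-1}\Big(\frac{n-1}{4n^2}-\frac W{2K}\Big)>\frac{\ln K-2}4-\frac W2\ge0 .$$

A clock in the first group joins at load 4 and leaves at load 5, so its sum is at least $\frac1{18}-\frac1{20}$. A clock in the second group leaves at load 2 and returns at load 3, so its sum is at least $\frac1{16}-\frac W{2K}>0$. ■

*The network.* Let $B=2T_0+2$, and let $H\ge B$ be a parameter. For a small $\omega>0$, put

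$$c_i(\tau)=H+\sum_{\tau'=1}^{\tau}\big(\gamma_i(\tau')-\omega\big),\qquad 0\le\tau<T.$$

The pump leads from a node $o$ to the destination $t$. For each epoch $\sigma$ and each $\beta\in\{0,1\}$ there is a gate $(\sigma,\beta)$ with its own entry node. Its exit is $t$ if $\beta=0$ and $o$ if $\beta=1$. For each $\sigma$, source $i$ has a link of constant latency $c_i(\sigma)$ to the entry of gate $(\sigma,\chi_i(\sigma))$. There are no other links, so each source has exactly $T$ routes, one for each epoch.

For a round $r$ in epoch $\tau$, define

$$\begin{aligned}
D_i(r)&=c_i(\tau)+\chi_i(\tau)p_r,\\
E_i(\sigma,r)&=D_i(r)-c_i(\sigma)-\chi_i(\sigma)p_r,\\
P_{\sigma,\beta}(r)&=\max\{E_i(\sigma,r):\chi_i(\sigma)=\beta\}.
\end{aligned}$$

The last set is nonempty because of the clocks. If gate latencies are ignored, $D_i(r)$ is the nominal latency of the scheduled route, and $E_i(\sigma,r)$ is the saving offered by route $\sigma$. We call $P_{\sigma,\beta}(r)$ the *pressure* on the gate.

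**Lemma 3** One can choose $\omega>0$ and $\eta\in(0,\frac14]$ so that, for all $i$, $\sigma$, and $\beta$:

(a) $E_i(\sigma,r)\le-4\eta$ throughout epoch $\sigma+1$.

(b) $|P_{\sigma,\beta}(r)|\ge4\eta$ outside epoch $\sigma$.

(c) $P_{\sigma,\beta}(r)>0$ throughout epochs $\sigma-T/2,\ldots,\sigma-1$.

(d) For $r$ in epoch $\tau\in\{0,\ldots,T-1\}$, both $c_i(\tau)$ and $D_i(r)$ lie within $B$ of $H+G\tau/T_0$ if $i$ is a main source, and within $B$ of $H$ if $i$ is a clock. In particular, $c_i(\tau)\ge0$.

*Proof of Lemma:* By Lemma 2, we may take $T\omega$ smaller than 1 and smaller than every sum $\sum_{\tau=0}^{T-1}\gamma_i(\tau)$. Then

$$c_i(\tau)-c_i(\tau-1)<\gamma_i(\tau) \tag{8}$$

for all $\tau$ modulo $T$, including $\tau=0$. By the definition of $\gamma_i$, this gives $E_i(\tau-1,r)<0$ throughout epoch $\tau$.

For distinct $\sigma,\tau\in\{0,\ldots,T-1\}$ and $r$ in epoch $\tau$, the quantity $E_i(\sigma,r)$ is affine in $\omega$ with coefficient $\sigma-\tau\ne0$. By avoiding finitely many values of $\omega$, we make all these quantities nonzero. Parts (a) and (b) then hold for small $\eta$.

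The epochs outside $\sigma-T/2,\ldots,\sigma$ form a block of length $T/2-1\ge T/3$. This block contains the exceptional epoch of a clock in each group. Hence some clock has $\chi_i=\beta$ throughout epochs $\sigma-T/2,\ldots,\sigma$. By (8), its constants strictly decrease over these epochs. Thus $E_i(\sigma,r)=c_i(\tau)-c_i(\sigma)>0$ in each such epoch $\tau\neq\sigma$, proving (c).

Part (d) follows from Lemma 2 and the bounds $|\gamma_i|\le1$, $0<p_r\le1$, and $T\omega<1$, since $\gamma_i$ is nonzero in only two epochs for a clock. ■

*The gates.* Fix a gate $(\sigma,\beta)$. We assign a *level* to each round of epochs $\sigma+1,\ldots,\sigma+T-1$ by

$$h(r)=\begin{cases}0,&P_{\sigma,\beta}(r)<0,\\ 1+\max\{h(r-1),\ldots,h(r-W)\},&P_{\sigma,\beta}(r)>0,\end{cases}$$

and repeat the assignment periodically. By Lemma 3(a), all levels in epoch $\sigma+1$ are zero, so the recursion is well defined.

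Let $J$ be the level of the last round of epoch $\sigma+T-1$. By Lemma 3(c), the levels strictly increase during the last $WT/2$ rounds, so $J\ge WT/2$. Fewer than $WT/2$ rounds precede these, and the largest level so far grows by at most one per round. Therefore *every other round of these epochs has level less than $J$*.

For a small $\varepsilon>0$ common to all gates, let this gate be $\Pi(\varepsilon,\varphi)$ with $\varphi=\varepsilon^{2^J}$. Put $f_j=\varepsilon^{2^J-2^j+1}$ for $0\le j\le J$. Then

$$\varphi=f_0<f_1<\cdots<f_J=\varepsilon,\qquad f_j^2=\varepsilon\varphi f_{j+1}. \tag{9}$$

We also define constants that do not depend on $\varepsilon$:

$$\Lambda=\max\Big\{\frac2\eta,\ K+1+\max_{i,\tau}c_i(\tau)\Big\},\qquad \Gamma_0=1,\qquad\Gamma_{j+1}=4\Lambda W^2\Gamma_j^2 .$$

For a small $\delta\in(0,\frac12]$, let the nominal demand $m_i$ be 1 for a main source and $\delta$ for a clock. The total is $X=K+6\delta$. A round $r$ in epoch $\tau$ is *regular* if the load of the pump is within $2K\delta$ of $n(\tau)$, and the load of every gate $(\sigma,\beta)$ is

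- at least $\varepsilon$, if $\tau=\sigma$;
- in $[0,f_0]$, if $\tau\ne\sigma$ and $h(r)=0$;
- in $[f_j/\Gamma_j,\ \Gamma_jf_j]$, if $\tau\neq\sigma$ and $h(r)=j\ge1$.

For later use, the next lemma allows perturbed demands and estimates. Call the estimates *accurate* if each differs from (3) by at most $\nu$, where $\nu$ is half the smallest threshold in the network.

**Lemma 4** Let $\delta$ be sufficiently small, and let $\varepsilon$ be sufficiently small given $\delta$. Suppose that the $W$ rounds before $r$ are regular and that the estimates in round $r$ are accurate. Consider any equilibrium in round $r$ for demands $d_i\ge0$, and let $\hat D_i$ be the shortest-path latency from source $i$.

(a) If $\sum_id_i\le2K$, then $\hat D_i\le\Lambda$ for all $i$.

(b) If $|d_i/m_i-1|\le\delta$ for all $i$, then round $r$ is regular and $|\hat D_i-D_i(r)|\le1$ for all $i$.

*Proof of Lemma:* The hypothesis of (b) implies that of (a). Constants in $O(\cdot)$ below are independent of $\varepsilon$, $\delta$, and $r$. Let $r$ lie in epoch $\tau$. Call the gates of epochs $\tau$ and $\tau-1$ *open*, and all others *closed*. An error of at most $\nu$ in an estimate changes $\hat q$ in (5) by at most a factor of 2.

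*Step 1: Gate latencies.* The window of an open gate contains either its round of level $J$ or a round of its own epoch. Hence $\hat q\ge\varepsilon/(2W\Gamma_J)$. Since $\varphi\le\varepsilon^2$, its latency is $O(\varepsilon)$ by (5). The pump has estimate at least 1 and load at most $2K$, so its latency is at most $K$. The scheduled route of each source thus has latency at most $\Lambda$, proving (a).

All rounds in the window of a closed gate have levels, and the largest of them is some $j<J$. Hence $f_j/(2W\Gamma_j)\le\hat q\le2\Gamma_jf_j$. By (9), the reciprocal of the slope in (5) satisfies

$$\frac{f_{j+1}}{4W^2\Gamma_j^2}\le\frac{\hat q^{\,2}}{\varepsilon\varphi}\le4\Gamma_j^2f_{j+1}. \tag{10}$$

A used gate has latency at most $\Lambda$, and $f_{j+1}\le\varepsilon$. The closed gates therefore carry $O(\varepsilon)$ in total.

*Step 2: The pump.* Assume the hypothesis of (b), and let $p$ be the actual latency of the pump. Its estimate is within $3K\delta$ of the nominal estimate. For small $\delta$, therefore, any load within $2K\delta$ of $n(\tau)$ gives it a latency within $\eta$ of $p_r$.

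The scheduled load $\bar z=\sum_i\chi_i(\tau)d_i$ is within $(K+9)\delta$ of $n(\tau)$. Since $K>9$, loads $\bar z\pm O(\varepsilon)$ are within $2K\delta$ of $n(\tau)$ when $\varepsilon$ is small.

For source $i$, the latency of route $\tau$ minus that of route $\tau-1$ is

$$E_i(\tau-1,r)+\big(\chi_i(\tau)-\chi_i(\tau-1)\big)(p-p_r)+O(\varepsilon). \tag{11}$$

Suppose $p>p_r+\eta$. By Lemma 3(a), expression (11) is negative for every source with $\chi_i(\tau)=0$. These sources avoid route $\tau-1$, so they reach the pump only through closed gates. Its load is then at most $\bar z+O(\varepsilon)$, which gives $p\le p_r+\eta$, a contradiction.

Similarly, if $p<p_r-\eta$, then (11) is negative for every source with $\chi_i(\tau)=1$. The load is at least $\bar z-O(\varepsilon)$, which is again a contradiction. Hence $|p-p_r|\le\eta$.

*Step 3: Open gates.* Expression (11) is now at most $-3\eta+O(\varepsilon)<0$ for every source. The gates of epoch $\tau-1$ carry no flow, as their level zero permits. Each source sends $d_i-O(\varepsilon)\ge\varepsilon$ along its scheduled route. Thus the loads of the pump and of the gates of epoch $\tau$ are as required, and

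$$|\hat D_i-D_i(r)|\le\eta+O(\varepsilon)\le1 .$$

*Step 4: Closed gates.* For a closed gate $(\sigma,\beta)$, let

$$\hat P=\max\{\hat D_i-c_i(\sigma)-\beta p:\chi_i(\sigma)=\beta\}.$$

By the equilibrium conditions, the latency of the gate is at least $\hat P$, with equality if the gate is used. Steps 2 and 3 give $|\hat P-P_{\sigma,\beta}(r)|\le3\eta$.

We now apply Lemma 3(b). If the pressure is negative, then $\hat P<0$, so the gate is unused, as its level zero permits. If the pressure is positive, then $\eta\le\hat P\le\Lambda$. The intercept in (5) is at most $2\varepsilon\le\eta/2$, so the gate is used, and its latency exceeds its intercept by an amount in $[1/\Lambda,\Lambda]$. By (10), its load lies in $[f_{j+1}/\Gamma_{j+1},\Gamma_{j+1}f_{j+1}]$. Since $h(r)=j+1$, the round is regular. ■

We now complete the proof of the theorem. Give the sources demands $m_i$. The initial histories in which rounds $-W,\ldots,-1$ are regular form a product of nondegenerate intervals, and so contain a nonempty open set. From any such history, Lemma 4 shows inductively that every round is regular. By Lemma 3(d), in epoch $\tau\in\{0,\ldots,T-1\}$ we have

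$$\Big|\frac1X\sum_im_i\hat D_i-H-\frac KX\cdot\frac{G\tau}{T_0}\Big|\le B+1, \tag{12}$$

and $C^r=\sum_im_i\hat D_i$.

Every route contains a link of constant latency at least $H-B$, so $C^{SO}\ge X(H-B)$. In epoch 0, inequality (12) gives $C^{SO}\le C^r\le X(H+B+1)$. Choosing $H$ large proves (a).

Since $K/X\ge\frac12$, the average of $C^r$ over a period is at least

$$X\big(H-B-1+G(N-1)/4\big).$$

The numbers $G$, $B$, and $H$ do not depend on $N$. Choosing $N$ large, and then $\omega,\eta,\delta,\varepsilon$ as in the lemmas, proves (b). ■

## V. Networks with a Single Source-Destination Pair

The network of Theorem 1 grows with $M$ and is efficient in some rounds. We now use its oscillation to keep a cheap route closed forever. This yields an unbounded loss on a fixed graph.

**Theorem 2** For every integer $W\ge1$ there is an acyclic graph with one source-destination pair, whose subnetworks are single links or pairs of parallel links, with the following property. For every $M>1$ there are affine latencies, a demand, and a nonempty open set of initial histories from which every trajectory of (3) satisfies

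$$C^r\ge M\,C^{SO}\qquad\text{for all }r\ge0,$$

and $C^r$ does not converge. Moreover, there is $\nu>0$, depending on the instance, such that both conclusions persist when the estimates in every round have arbitrary errors of at most $\nu$.

*Proof:* We place the network of Section IV in parallel with a second network, the *trap*, whose topology is that of Roughgarden's generalized Braess graphs [12].

For an integer $k\geq1$, the trap has terminals $s,t$ and nodes $u_0,v_0,\ldots,u_k,v_k$. It has links $s\to u_j$ of constant latency $j$ and links $v_j\to t$ of constant latency $k-j$. Its two-link subnetworks are the *rungs* $u_j\to v_j$ for $0\le j\le k$ and the *connectors* $v_j\to u_{j+1}$ for $0\le j<k$.

**Lemma 5** Suppose the trap is placed in parallel with another network, and the combined network is at a Wardrop equilibrium with latency $\lambda$.

(a) If $\lambda<k$, the load of each rung is at most the sum of the loads of the connectors.

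(b) If $\lambda>k+1$, no connector carries flow.

*Proof of Lemma:* A path through the trap that uses no connector has latency at least $k$. This proves (a).

The path $s,u_j,v_j,t$ has latency at least $\lambda$, so each rung has latency at least $\lambda-k$. A path that enters at $u_i$ and leaves at $v_j$, with $j>i$, therefore has latency at least

$$k-(j-i)+(j-i+1)(\lambda-k)=\lambda+(j-i)(\lambda-k-1).$$

This exceeds $\lambda$ when $\lambda>k+1$, proving (b). ■

Thus low latencies remove traffic from the rungs, and high latencies remove it from the connectors. We next bound how much either can recover in between. Say that a two-link subnetwork is *cleared* at round $r_0$ if its loads in rounds $r_0-W+1,\ldots,r_0$ are at most its threshold.

**Lemma 6** Let $0<\xi\le\Lambda'$, and suppose $\Pi(\xi,\varphi)$ is cleared at round $r_0$. Suppose that in rounds $r_0+1,\ldots,r_0+n$ its estimates are accurate and its latency is at most $\Lambda'$ whenever it is used. Then its loads in these rounds are at most $(4\Lambda'/\xi)^{2^n-1}\varphi$.

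*Proof of Lemma:* If all loads in the window are at most $\rho\varphi$, with $\rho\ge1$, then $\hat q\le2\rho\varphi$. By (5), the next load is at most $(4\Lambda'/\xi)\rho^2\varphi$. Iterate from $\rho=1$. ■

*The graph.* Take the network of Section IV with $H=B$ and with $N$ so large that

$$G(N-1)/2>2B+6.$$

Fix $\delta$ and $\varepsilon$ as in Lemma 4, and an integer $R>(\Lambda+1)/\delta$. Add a node $s$, with a link of latency $Rz/m_i$ from $s$ to each former source $i$. In parallel, add the trap with $k=R+2B+3$. The only demand is $X$ units from $s$ to $t$. Everything chosen so far, including the whole graph, depends only on $W$.

*The remaining latencies.* For $\xi\in(0,1)$, put

$$U=\Big(\frac{4(R+\Lambda)}{\xi}\Big)^{2^{TW}},\qquad\varphi_1=\frac1{(k+1)UR},\qquad\varphi_2=\frac{\varphi_1}{kU}.$$

Each rung is $\Pi(\xi,\varphi_1)$, and each connector is $\Pi(\xi,\varphi_2)$. Consider initial histories that are regular for the pump and gates, and in which all rungs and connectors are cleared at round $-1$. These histories contain a nonempty open set. Assume that all estimates are accurate.

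*The invariant.* Let $\lambda^r$ be the equilibrium latency in round $r$. We prove by induction that the following statements hold for every $r\ge0$, where $\tau\in\{0,\ldots,T-1\}$ is the epoch of $r$.

1) Round $r$ is regular, and $R-1\le\lambda^r\le R+\Lambda$.
2) If $\tau=0$, then $\lambda^r<k$ and each rung has load at most $\varphi_1$.
3) If $\tau=T-1$, then $\lambda^r>k+1$ and each connector has load zero.

Let $d_i$ be the flow from $s$ to node $i$ in round $r$. The flow in the network of Section IV is an equilibrium for these demands. Since $\sum_id_i\le X\le2K$, Lemma 4(a) gives $\hat D_i\le\Lambda$. Some $i$ has $d_i\le m_i$, so $\lambda^r\le R+\Lambda$.

By the choice of initial history and by statements 2) and 3) for earlier rounds, each rung and each connector was cleared at one of the rounds $r-TW,\ldots,r-1$. Lemma 6 bounds their present loads by $U\varphi_1$ and $U\varphi_2$, respectively. Every path through the trap uses a rung, so the trap carries at most $(k+1)U\varphi_1=1/R$.

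It follows that some $i$ has $d_i/m_i\ge1-1/R>0$. Hence $\lambda^r\ge R-1>\Lambda$. No $d_i$ can then be zero, because the shortest path through node $i$ would have latency at most $\Lambda$. Therefore

$$\lambda^r=Rd_i/m_i+\hat D_i\qquad\text{for all }i. \tag{13}$$

This gives $|d_i/m_i-1|\le(\Lambda+1)/R<\delta$. By Lemma 4(b), round $r$ is regular and (12) holds. This proves 1).

Multiply (13) by $m_i/X$ and sum over $i$. Using $X-1/R\le\sum_id_i\le X$ and (12), we obtain

$$\Big|\lambda^r-R-B-\frac KX\cdot\frac{G\tau}{T_0}\Big|\le B+2 .$$

If $\tau=0$, then $\lambda^r\le R+2B+2<k$. Lemma 5(a) bounds each rung load by $kU\varphi_2=\varphi_1$, proving 2). If $\tau=T-1$, then $\lambda^r\ge R-2+G(N-1)/2>k+1$, and Lemma 5(b) proves 3).

*The cost.* Statements 2) and 3) show that $C^r=X\lambda^r$ does not converge. Statement 1) gives $C^r\ge X(R-1)$ in every round. On the other hand, all traffic can follow $s,u_0,v_0,u_1,\ldots,u_k,v_k,t$, using the constant link in each rung and connector. Hence

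$$C^{SO}\le2\xi(2k+1)X.$$

Neither $R$ nor $k$ depends on $\xi$, so choosing $\xi$ small completes the proof. ■

By Proposition 1, the cost in every round is also at least $3M/4$ times the POR cost. By [2], it is likewise at least $3M/4$ times the cost of selfish routing with no traffic engineering at all. Since every tail of the trajectory has the same properties, the conclusion also holds from histories that consist of actual feasible flows.

## VI. Efficiency under Exponential Smoothing

Under a moving average, an estimate can fall to zero in finitely many rounds. Under (4), it retains at least the fraction $1-\alpha$ of its value from one round to the next. By Lemma 1, this limits how fast a subnetwork can become steep.

Let $\alpha^*=0.7968\ldots$ be the root in $(0,1)$ of $2\alpha+\ln(1-\alpha)=0$.

**Theorem 3** Consider any affine instance whose subnetworks have unique entry and exit points, with any number of source-destination pairs. If all providers use (4) with the same $\alpha\in(0,\alpha^*)$, then, from every $\mathbf q^0\ge0$, all limit points of $\mathbf q^r$ are POR equilibria and

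$$\lim_{r\to\infty}C^r=C^{POR}\le\tfrac43\,C^{SO}.$$

*Proof:* We use the descent argument for damped Newton methods with multiplicative control of the Hessian [13], [14]. Lemma 1 supplies this control with a constant that is independent of the network.

Put $\boldsymbol\Delta^r=\mathbf x^r-\mathbf q^r$ and

$$S_r=\sum_el_e(q^r_e)\Delta^r_e,\qquad Q_r=\sum_el'_e(q^r_e)(\Delta^r_e)^2 .$$

For $0\le\rho\le\alpha$, we have $q_e^r+\rho\Delta_e^r\ge(1-\rho)q_e^r$. The two monotonicity properties in Lemma 1 give

$$l_e'(q^r_e+\rho\Delta^r_e)\le l_e'\big((1-\rho)q^r_e\big)\le\frac{l_e'(q^r_e)}{(1-\rho)^2},$$

which also holds when $q_e^r=0$. By Taylor's formula,

$$\begin{aligned}
\Psi(\mathbf q^{r+1})-\Psi(\mathbf q^r)&\le\alpha S_r+Q_r\int_0^\alpha\frac{\alpha-\rho}{(1-\rho)^2}\,d\rho\\
&=\alpha S_r-\big(\alpha+\ln(1-\alpha)\big)Q_r .
\end{aligned} \tag{14}$$

Start from any feasible flow $\mathbf y^0$, and let $\mathbf y^{r+1}=(1-\alpha)\mathbf y^r+\alpha\mathbf x^r$. Each $\mathbf y^r$ is feasible, and $\mathbf q^r-\mathbf y^r=(1-\alpha)^r(\mathbf q^0-\mathbf y^0)$. The link latencies in round $r$ are $l_e(q^r_e)+l'_e(q^r_e)\Delta_e^r$, and they are uniformly bounded. Applying (2) with $\mathbf y^r$ gives

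$$S_r+Q_r\le c(1-\alpha)^r \tag{15}$$

for some constant $c\ge0$. Combining (14) and (15),

$$\Psi(\mathbf q^{r+1})-\Psi(\mathbf q^r)\le\alpha c(1-\alpha)^r-\big(2\alpha+\ln(1-\alpha)\big)Q_r .$$

We have $2\alpha+\ln(1-\alpha)>0$ because $\alpha<\alpha^*$. Since $\Psi\ge0$ and the first term on the right is summable, $\Psi(\mathbf q^r)$ converges and $Q_r\to0$. Then (14) gives $\liminf S_r\ge0$, and (15) gives $\limsup S_r\le0$. Also $l_e'(q_e^r)\Delta_e^r\to0$, because its square is at most $l_e'(0)Q_r$.

Consequently,

$$C^r=\sum_eq_e^rl_e(q_e^r)+o(1),$$

while (2) gives $C^r\le\sum_ey_el_e(q_e^r)+o(1)$ for every feasible $\mathbf y$. Every limit point of the bounded sequence $\mathbf q^r$ is therefore feasible and satisfies (2) for the latencies $l_e$. It is thus a POR equilibrium. All such equilibria have cost $C^{POR}$, so $C^r\to C^{POR}$. Proposition 1 gives the final inequality. ■

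The constant $\alpha^*$ cannot be replaced by 1.

**Corollary 1** For every $M>1$ there is $\alpha_M<1$ with the following property. In the instance of Theorem 2 for $W=1$, exponential smoothing with any $\alpha\in[\alpha_M,1]$ gives $C^r\ge M\,C^{SO}$ in every round, from a nonempty open set of initial estimates.

*Proof:* Let $\mathbf q^0$ be one of the initial histories in the proof of Theorem 2, with all coordinates at most $X$. These vectors contain a nonempty open set. All later estimates lie in $[0,X]$, so

$$|q_e^{r+1}-x_e^r|=(1-\alpha)|q^r_e-x^r_e|\le(1-\alpha)X.$$

For $\alpha\ge1-\nu/X$, the estimates are accurate, and Theorem 2 applies. ■

## VII. Concluding Remarks

The 4/3 bound for partially optimal routing with affine latencies and single-entry, single-exit subnetworks does not extend to providers who optimize for a moving average of past traffic. The loss can be unbounded for every window length, even though the equilibrium problem is convex and both sides solve their own problems exactly in each round. Exponential smoothing with weight below $\alpha^*$ recovers the bound in the limit on every topology.

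Our examples are worst-case constructions. They are very large, their coefficients span many orders of magnitude, and the sets of bad initial histories that we exhibit are small. They rule out a general guarantee but do not show that oscillation is typical. Several questions remain open:

1) What is the largest smoothing weight below which convergence is guaranteed? Our results place it in $[\alpha^*,1)$.
2) How many providers are needed for persistent oscillation?
3) Does the lower bound persist when providers update at independent random times?
4) Which topologies, beyond series-parallel networks, guarantee convergence of alternating best responses?

## References

[1] D. Acemoglu, R. Johari, and A. Ozdaglar, "Partially optimal routing," *IEEE Journal on Selected Areas in Communications*, vol. 25, no. 6, 2007.

[2] T. Roughgarden and É. Tardos, "How bad is selfish routing?" *Journal of the ACM*, vol. 49, no. 2, pp. 236–259, 2002.

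[3] L. Qiu, Y. R. Yang, Y. Zhang, and S. Shenker, "On selfish routing in Internet-like environments," in *Proceedings of ACM SIGCOMM*, 2003, pp. 151–162.

[4] H. Zhang, Y. Liu, W. Gong, and D. Towsley, "Understanding the interaction between overlay routing and traffic engineering," University of Massachusetts CMPSCI, Technical Report 04-63, 2004.

[5] D. DiPalantino and R. Johari, "Traffic engineering vs. content distribution: A game theoretic perspective," in *Proceedings of IEEE INFOCOM*, 2009.

[6] T. J. Dickson, "A note on traffic assignment and signal timings in a signal-controlled road network," *Transportation Research Part B*, vol. 15, no. 4, 1981.

[7] M. Goemans, V. Mirrokni, and A. Vetta, "Sink equilibria and convergence," in *Proceedings of IEEE FOCS*, 2005.

[8] G. Piliouras, I. Gemp, S. Liu, and L. Marris, "Paradoxes of game theoretic equilibria and price of anarchy," arXiv:2607.11752, 2026.

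[9] M. Beckmann, C. B. McGuire, and C. B. Winsten, *Studies in the Economics of Transportation*. Yale University Press, 1956.

[10] I. Ben Gharbia and J. C. Gilbert, "Nonconvergence of the plain Newton-min algorithm for linear complementarity problems with a P-matrix," *Mathematical Programming*, vol. 134, 2012.

[11] I. Milchtaich, "Network topology and the efficiency of equilibrium," *Games and Economic Behavior*, vol. 57, no. 2, 2006.

[12] T. Roughgarden, "On the severity of Braess's paradox: Designing networks for selfish users is hard," *Journal of Computer and System Sciences*, vol. 72, no. 5, 2006.

[13] Y. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.

[14] S. P. Karimireddy, S. U. Stich, and M. Jaggi, "Global linear convergence of Newton's method without strong-convexity or Lipschitz gradients," arXiv:1806.00413, 2018.
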